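# Learning the Fractional Order from a Trajectory Shorter than the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional-order linear system describes the memory of a network by its orders and the coupling by an $n\times n$ matrix. Existing single-trajectory guarantees estimate the two together and need a trajectory of length $t\gtrsim n$. We ask whether the order alone can be learned when $t\ll n$ and the matrix is dense and unknown. For stable systems whose coordinates share one order, we show that a trajectory of dimension-independent length suffices for any fixed accuracy. Under a nondegeneracy condition we also determine the minimax error. For $n^{\gamma}\le t\le n^{1-\gamma}$ with fixed $\gamma>0$, it is
$$
\frac{e^{\Theta(\sqrt{\log n})}}{\sqrt{nt}}.
$$
Not knowing the matrix therefore costs less than any power of $n$, but more than any power of $\log n$. The rate is attained by *Pooled Müntz Grid-Search (PM-GS)*, which never estimates the matrix. For heterogeneous orders, we show that $t\gtrsim\sqrt n$ is necessary for constant accuracy, even when only one order is unknown.

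## 1 Introduction

In applications of fractional-order models, the order is often the quantity of interest, since it summarizes how a signal depends on its past. The coupling between channels is then a nuisance parameter, and a large one. A recording with many channels, analyzed over a short window, can have fewer time samples than coordinates.

We consider the fractional-order linear time-invariant (FOLTI) system
$$
\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+\eta_s,\qquad x_s\in\mathbb R^n .
$$
Zhang et al. [1] identify it from one trajectory with FO-GS, which searches over the order and fits $A$ by least squares at each candidate. They prove an error of $\mathrm{poly}(n)\,t^{-1/2}$, up to logarithms, once $t\gtrsim n$. The homogeneous setting, in which all orders coincide, is treated there as a special case of the heterogeneous one.

The requirement $t\gtrsim n$ is built into this approach. If $t\le n$, every candidate order has a matrix that interpolates the observed transitions, so the profiled loss is constant in the order. This does not show that the data carry no information about the order. *Must the trajectory grow with the dimension if only the order is wanted?*

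**Our contributions.** The answer separates the two settings.

- **A common order needs no growth in $t$** (Theorem 1). Fixed accuracy is reached at a dimension-independent length. Under a nondegeneracy condition, PM-GS has error $e^{O(\sqrt{\log nt})}/\sqrt{nt}$ once $t\ge e^{C\sqrt{\log n}}$. The matrix need not be sparse, symmetric or normal.
- **This rate is optimal** (Theorem 2). Every estimator loses a factor $e^{c\sqrt{\log\min(t,n/t)}}$ relative to $(nt)^{-1/2}$, the scale set by the Fisher information when $A$ is known.
- **Heterogeneous orders need polynomial growth** (Theorem 3). If $t\le c\sqrt n$, a node's own memory cannot be distinguished from memory fed back by the rest of the network.

## 2 Related Work

**Identification of FOLTI systems.** Chatterjee and Pequito [2] analyze a truncated model. The methods of [3, 4] use several designed trajectories. The closest work is [1], whose model and grid-search strategy we adopt. All of these fit the system dynamics along with the order. For a common order and $t$ at most polynomial in $n$, Theorem 1 improves the error bound of [1] by a factor of at least $n^{1/2-o(1)}$ and removes the condition $t\gtrsim n$. For fixed $n$ and $t\to\infty$, the bound of [1] is better.

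**Estimation from fewer samples than dimensions.** The profiled loss of FO-GS is a residual variance. With independent samples and known design covariance, estimating a residual variance takes about $\sqrt n$ samples [5, 6]. With an unknown, well-conditioned covariance, accuracy $\varepsilon$ takes $n^{1-\Theta(1/\log(1/\varepsilon))}$ samples [7]. We avoid this cost by not estimating the loss. Our lower bounds use rotation-invariant priors, a standard device in that literature. Vu, Lokhov and Vuffray [8] recover a symmetric Markovian system matrix entrywise from $O(\log n)$ observations, which is a different target.

**Memory parameters of time series.** Pooled estimators attain $(nt)^{-1/2}$ in fractionally integrated panels with independent units or a few common factors [9, 10]. High-dimensional local Whittle methods read each memory parameter from a pole or zero of a marginal spectral density [11]. A stable FOLTI system has dense dynamic coupling and a spectral density bounded above and below, so these results do not apply. We borrow two ideas from this area: comparing quadratic variations at two scales [12], and removing bias through a local expansion of the spectrum [13]. The observation that a large network can generate fractional behavior at one node [14, 15] underlies Theorem 3.

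## 3 Preliminaries and Problem Formulation

### 3.1 The Model

Define $\psi(\alpha,j)$ by $(1-z)^\alpha=\sum_{j\ge0}\psi(\alpha,j)z^j$. The Grünwald–Letnikov difference is $\Delta^{\boldsymbol\alpha}x_s=\sum_{j=0}^s\operatorname{diag}(\psi(\alpha_i,j))\,x_{s-j}$. As in [1],
$$
\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+\eta_s,\qquad x_0=0,\qquad \eta_s\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I_n).\tag{1}
$$
Its solution is $x_s=\sum_{j<s}G_{s-1-j}\eta_j$, where
$$
\mathcal G(z)=\sum_{j\ge0}G_jz^j=\big(\operatorname{diag}((1-z)^{\alpha_i})-zA\big)^{-1}.
$$
The system is *homogeneous* if $\boldsymbol\alpha=\alpha\mathbf 1$. In that case
$$
\sum_sx_sz^s=H(z)\sum_s\eta_sz^s,\qquad H(z)=z\mathcal G(z)=(w_\alpha(z)I-A)^{-1},\qquad w_\alpha(z)=\frac{(1-z)^\alpha}{z}.\tag{2}
$$

**Problem statement:** Estimate the order from $x_1,\dots,x_t$ when $A$ and $\sigma$ are unknown and $t$ may be much smaller than $n$.

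### 3.2 Notation and Standard Facts

We write $\mathbb D$ for the open unit disc and $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $K$ and $\nu$ in Assumption 1 below.

A causal filter whose transfer function has norm at most $M$ on $\mathbb D$ has norm at most $M$ on every time window. A polynomial $Z$ of degree at most two in Gaussian variables satisfies $\|Z\|_{L^\ell}\le\ell\|Z\|_{L^2}$ for $\ell\ge2$ [16, Theorem 5.10]. For distinct $\gamma_0,\dots,\gamma_k\ge0$, the Müntz distance formula [17, Section 4.2] states that
$$
\operatorname{dist}_{L^2[0,1]}\big(v^{\gamma_0},\operatorname{span}\{v^{\gamma_1},\dots,v^{\gamma_k}\}\big)=\frac1{\sqrt{2\gamma_0+1}}\prod_{j=1}^k\frac{|\gamma_j-\gamma_0|}{\gamma_j+\gamma_0+1}.\tag{3}
$$
Finally, $\psi(\alpha,1)=-\alpha$ and $\sum_{j\ge2}|\psi(\alpha,j)|=1-\alpha$, so
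$$
\alpha\le|(1-z)^\alpha+\alpha z|\le2\qquad(|z|\le1).\tag{4}
$$

## 4 Main Results

Section 4.1 describes the estimator. Section 4.2 gives its guarantee and the two lower bounds.

### 4.1 PM-GS

The estimator uses the data only through a statistic pooled over coordinates:
$$
J(z,z')=\frac{1-zz'}{n}\,\hat x_t(z)^\top\hat x_t(z'),\qquad \hat x_t(z)=\sum_{s=1}^tx_sz^s,\qquad z,z'\in\mathbb D .
$$
A pilot stage locates the order roughly. The second stage evaluates $J(z,\bar z)$ just inside the unit circle near $z=1$ and fits it in the Müntz spaces
$$
\mathcal M_\beta=\operatorname{span}\{v^\gamma:\gamma\in\Lambda_\beta\},\qquad\Lambda_\beta=\{0\}\cup\{m\beta+r:\ 1\le m\le d,\ 0\le r\le d\},
$$
where $m$ and $r$ are integers.

**Algorithm 1 (PM-GS).** *Input:* the trajectory, a search interval $[\nu,1-\nu]$, a bandwidth $b$ and a radius $\varepsilon_0$.

1. Define $Q(b)=J(e^{-b},e^{-b})-2J(e^{-b},e^{-2b})+J(e^{-2b},e^{-2b})$. Let $\tilde\alpha$ be $\log_4|Q(2b)/Q(b)|$, clipped to $[\nu,1-\nu]$.
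2. With $C_0=41/\nu$, set
$$
d=\min\Big\{\big\lceil\sqrt{\log(nt)/\nu}\,\big\rceil,\ \Big\lfloor\frac{\log t}{C_0+3}\Big\rfloor\Big\},\quad\lambda=\frac{e^{(C_0+2)d}}t,\quad v_*=e^{-C_0d},\quad z_\theta=e^{-(\lambda+\mathrm i)\theta}.
$$
3. For $v\in[v_*,1]$, let $Y(v)=\int_{1/2}^1J(z_\theta,\bar z_\theta)\big|_{\theta=e^{-d}uv}\,du$.
4. Form a grid of spacing at most $(nt)^{-1/2}$ on $[\tilde\alpha-\varepsilon_0,\tilde\alpha+\varepsilon_0]\cap[\nu,1-\nu]$.
5. Return a grid point $\hat\alpha$ that minimizes $\beta\mapsto\min_{P\in\mathcal M_\beta}\int_{v_*}^1(Y-P)^2\,dv$.

Each inner least-squares problem has $O(\log nt)$ unknowns, in place of the $n^2$ entries of $A$.

### 4.2 Theoretical Guarantees

To compare systems of different dimensions, we use the stability condition of [1] with an explicit margin.

**Assumption 1.** The orders lie in $[\nu,1-\nu]$ with $0<\nu<1/2$, and $\|A\|\le K$. For all $|z|\le1$, the inverse $\mathcal G(z)$ exists and $\|\mathcal G(z)\|\le K$.

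The fast rate uses one further condition.

**Assumption 2.** At least one of the following holds: (a) $|k\alpha-1|\ge\nu$ for every integer $k\ge3$; (b) $A+A^\top\preceq-\nu I$.

Condition (a) places no restriction on $A$ and is automatic when $\alpha\ge(1+\nu)/3$. Condition (b) places no restriction on $\alpha$. By (4), both assumptions hold with $K=2/\nu$ for every homogeneous system with $\alpha\in[\nu,1-\nu]$ and
$$
\|A+\alpha I\|\le\alpha/2.\tag{5}
$$

**Theorem 1.** *Let the system be homogeneous and satisfy Assumption 1, and let $\delta\in(0,1/2)$.*

*(i) Let $\varepsilon\in(0,1)$ and $b=c\varepsilon^{1/\nu}$. If $\min(n,t)\ge(C/\varepsilon)^C\log^2(1/\delta)$, then $|\tilde\alpha-\alpha|\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) Suppose that Assumption 2 also holds. There are choices of $b$ and $\varepsilon_0$, depending only on $K$ and $\nu$, such that if $\min(n,t)\ge C\log^2(1/\delta)$, then with probability at least $1-\delta$,*
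$$
|\hat\alpha-\alpha|\le\log(1/\delta)\left(\frac{e^{C\sqrt{\log nt}}}{\sqrt{nt}}+e^{-c\log^2t}\right).
$$

The proof is in Appendix A. Neither part requires $t$ to grow with $n$. The first term in (ii) dominates once $t\ge e^{C\sqrt{\log n}}$.

If $A$ were known, the Fisher information for $\alpha$ would be $\sigma^{-2}\sum_{s<t}\mathbb E\|\partial_\alpha\Delta^\alpha x_{s+1}\|^2\asymp nt$. The next theorem shows that the additional factor in Theorem 1 cannot be removed.

**Theorem 2.** *Let $\mathcal I\subset[\nu,1-\nu]$ be an interval of positive length. There are $c,C>0$, depending only on $\nu$ and $\mathcal I$, with the following property. If $M=\min(t,n/t)\ge C$, then for every estimator $\hat\alpha$ there is a homogeneous system satisfying (5), with $\alpha\in\mathcal I$ and $\sigma=1$, for which*
$$
\mathbb P\left(|\hat\alpha-\alpha|\ge\frac{e^{c\sqrt{\log M}}}{\sqrt{nt}}\right)\ge\frac25 .
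$$

The proof is in Appendix B. Fix $K\ge2/\nu$ and $\gamma\in(0,1/2)$, and let $n^\gamma\le t\le n^{1-\gamma}$. Over homogeneous systems satisfying both assumptions, the two theorems give the minimax error $e^{\Theta(\sqrt{\log n})}/\sqrt{nt}$ at confidence level $2/3$.

Without homogeneity, even part (i) of Theorem 1 has no analogue.

**Theorem 3.** *There are absolute constants $K$ and $c$ with the following property. Let $1\le t\le c\sqrt n$. For every estimator $\hat\alpha_1$ there is a system satisfying Assumption 1 with $\nu=1/3$ and*
$$
\sigma=1,\qquad\alpha_1\in\{1/3,2/3\},\qquad\alpha_2=\dots=\alpha_n=1/3,
$$
*for which $\mathbb P(|\hat\alpha_1-\alpha_1|\ge1/6)\ge2/5$.*

The proof is in Appendix C. Since one of the two hypotheses is homogeneous, homogeneity itself cannot be tested reliably at these lengths.

## 5 Proof Outline

PM-GS is invariant under rescaling of the data, so we take $\sigma=1$ from now on.

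### 5.1 Proof of Theorem 1: reducing the matrix to a Müntz series

**The pooled statistic.** Let $J_\infty$ denote $J$ computed from the infinite trajectory, and put $F(z,z')=\frac1n\operatorname{tr}(H(z)^\top H(z'))$. Inside the disc, the transient from $x_0=0$ causes no bias.

**Lemma 1.** *Under Assumption 1, $\mathbb EJ_\infty(z,z')=F(z,z')$. With $e_{jk}=|1-z_jz_k|$, the bilinear covariance satisfies*
$$
\big|\operatorname{Cov}\big(J_\infty(z_1,z_2),J_\infty(z_3,z_4)\big)\big|\le\frac{K^4}n\,e_{12}e_{34}\Big(\frac1{e_{13}e_{24}}+\frac1{e_{14}e_{23}}\Big).
$$
*With $z_*=\max(|z|,|z'|)$, we have $\|J(z,z')-J_\infty(z,z')\|_{L^2}\le Cz_*^t/(1-z_*)^2$.*

**The expansion.** Near $z=1$, the matrix affects only the coefficients of $F$, while the order determines the exponents.

**Lemma 2.** *Under Assumption 1, for $0<\lambda,\theta\le c$,*
$$
F(z_\theta,\bar z_\theta)=a_{00}+\sum_{m\ge1,\ r\ge0}a_{mr}\theta^{m\alpha+r},\qquad a_{mr}\in\mathbb R,\quad|a_{mr}|\le C^m\ \ (m\ge1).\tag{6}
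$$
*If Assumption 2 also holds, some $(m_0,r_0)\in\{(1,0),(2,0),(2,1)\}$ has $|a_{m_0r_0}|\ge c$, and $\gamma_0=m_0\alpha+r_0$ is at distance at least $c$ from the exponent of every other term in (6).*

**Lower isometry.** A wrong order cannot reproduce this isolated term. There are about $d^2$ competing exponents, but their reciprocals sum to only $O(d)$.

**Lemma 3.** *Let $\gamma_0$ be as in Lemma 2, let $d\ge2$, and let $\varepsilon_0$ be a sufficiently small constant. Suppose that $P_\alpha\in\mathcal M_\alpha$ has coefficient $p_0$ at $v^{\gamma_0}$. If $\beta\in[\nu,1-\nu]$ and $|\beta-\alpha|\le2\varepsilon_0$, then every $P\in\mathcal M_\beta$ satisfies*
$$
\|P_\alpha-P\|_{L^2[v_*,1]}\ge e^{-Cd}|p_0|\,|\beta-\alpha|.
$$

At frequencies below $e^{-d}$, truncating (6) leaves a bias of $e^{-cd^2}$. Inversion amplifies the noise by $e^{Cd}$. The choice $d\asymp\sqrt{\log nt}$ gives the stated rate.

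### 5.2 Proofs of Theorems 2 and 3: hiding a change of order

For Theorem 2 we show that the same trade-off is present in the model. A matrix perturbation of size $e^{Cq^2}$ can cancel all but $e^{-cq}$ of the first-order effect of the order on the pooled spectrum.

**Lemma 4.** *Let $q\ge C$ be prime, let $\alpha=p/(2q)\in[\nu,1-\nu]$ for an integer $p\ne q$, and let $n\ge Cq^2$. There are real $n\times n$ matrices $A_0$ and $\Xi$, with $\|A_0+\alpha I\|\le\alpha/4$ and $\|\Xi\|\le e^{Cq^2}$, such that*
$$
f_\tau(\theta)=\tfrac1n\big\|\big(w_{\alpha+\tau}(e^{\mathrm i\theta})I-A_0-\tau\Xi\big)^{-1}\big\|_F^2
$$
*satisfies $\|\partial_\tau f_\tau|_{\tau=0}\|_{L^2[-\pi,\pi]}\le Ce^{-cq}$. Both $A_0+\alpha I$ and $\Xi$ vanish outside the leading $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ block. The constants depend only on $\nu$.*

An estimator could use more than the pooled spectrum. After a random rotation of the state space, however, only the $t\times t$ Gram matrix of the trajectory is informative. Uncoupled nodes add a Wishart matrix to it, and this masks the remaining differences.

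**Lemma 5.** *Let $W$ be a $t\times t$ Wishart matrix with $m\ge2t+6$ degrees of freedom and scale matrix $\Sigma\succeq I/9$. For every fixed symmetric $E$,*
$$
\operatorname{TV}(W,W+E)\le9\|E\|_F/\sqrt m .
$$

For Theorem 3 we build a feedback network that makes a node of order $2/3$ behave like a node of order $1/3$. Lemma 5 then hides that network among the other coordinates.

## 6 Conclusion

The common order of a stable FOLTI system can be learned from a trajectory far too short to determine its matrix. When $t$ is a fixed power of $n$ below one, the cost of the unknown matrix is a factor $e^{\Theta(\sqrt{\log n})}$. When the orders may differ, the trajectory must grow polynomially with the dimension.

**Limitations and future work.** We do not know the optimal rate when Assumption 2 fails, which requires an order close to one of $1/3,1/4,\dots$. Theorem 1(i) still applies there. Theorem 2 gives no information when $t$ is comparable to $n$ or larger, and we do not claim that the exponent $1/2$ in Theorem 3 is sharp. The analysis uses the initial condition $x_0=0$. The constants in Algorithm 1 were chosen for the proof, and we have not tested the method numerically.

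## References

[1] X. Zhang, Z. Zhang, Z. Zhao, S. Tu, G. Qu, Y. Nakahira, P. Bogdan. Learning fractional-order dynamics from a single trajectory. arXiv:2609.18127, 2026.

[2] S. Chatterjee, S. Pequito. On learning discrete-time fractional-order dynamical systems. *American Control Conference*, 2022.

[3] B. Yaghooti, B. Sinopoli. Inferring dynamics of discrete-time, fractional-order control-affine nonlinear systems. *American Control Conference*, 2023.

[4] X. Zhang, V. Gupta, P. Bogdan. A sampling complexity-aware framework for discrete-time fractional-order dynamical system identification. *American Control Conference*, 2025.

[5] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[6] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[7] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

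[8] M. Vu, A. Lokhov, M. Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337, 2025.

[9] P. Robinson, C. Velasco. Efficient inference on fractionally integrated panel data models with fixed effects. *Journal of Econometrics*, 2015.

[10] Y. Ergemen, C. Velasco. Estimation of fractionally integrated panels with fixed effects and cross-section dependence. CREATES Research Paper 2015-35.

[11] C. Baek, M.-C. Düker, V. Pipiras. Local Whittle estimation of high-dimensional long-run variance and precision matrices. arXiv:2105.13342.

[12] J. Istas, G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'IHP, Probabilités et Statistiques*, 1997.

[13] D. Andrews, Y. Sun. Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica*, 2004.

[14] G. Chevillon, A. Hecq, S. Laurent. Generating univariate fractional integration within a large VAR(1). *Journal of Econometrics*, 2018.

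[15] S. Schennach. Long memory via networking. *Econometrica*, 2018.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 1988.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

By (2),
$$
\mathbb E[\hat x_\infty(z)\hat x_\infty(z')^\top]=\frac{H(z)H(z')^\top}{1-zz'}.
$$
Taking the trace gives the mean. Isserlis' formula and $\|H\|\le K$ give the covariance bound.

Since $\operatorname{Cov}(x_s)\preceq K^2I$, the $L^4$ norm of $\|x_s\|$ is at most $C\sqrt n$. Hence $\hat x_t(z)$ and $\hat x_\infty(z)$ have $L^4$ norm at most $C\sqrt n/(1-|z|)$. Their difference has $L^4$ norm at most $C\sqrt n|z|^t/(1-|z|)$. Hölder's inequality gives the last claim. ∎

### A.2 Proof of Lemma 2

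Assumption 1 at $z=1$ gives $\|A^{-1}\|\le K$. For $w=w_\alpha(z)$ with $|w|<1/K$, the Neumann series yields
$$
F(z,\bar z)=\sum_{j,k\ge0}\kappa_{jk}w^j\bar w^k,\qquad\kappa_{jk}=\tfrac1n\operatorname{tr}\big((A^{-j-1})^\top A^{-k-1}\big).
$$
The numbers $\kappa_{jk}=\kappa_{kj}$ are real, with $|\kappa_{jk}|\le K^{j+k+2}$ and $\kappa_{11}\ge K^{-4}$.

Put $\omega=\lambda+\mathrm i$. Then $w_\alpha(z_\theta)=(\omega\theta)^\alpha g(\omega\theta)$, where
$$
g(\zeta)=e^\zeta\Big(\frac{1-e^{-\zeta}}\zeta\Big)^\alpha=1+(1-\alpha/2)\zeta+O(\zeta^2)
$$
is holomorphic and bounded on $|\zeta|\le2$. The terms with $j+k=m$ sum to $\theta^{m\alpha}$ times
$$
\sum_{j+k=m}\kappa_{jk}\,\omega^{\alpha j}\bar\omega^{\alpha k}g(\omega\theta)^jg(\bar\omega\theta)^k.
$$
This function is real for real $\theta$, and it is holomorphic and bounded by $C^m$ on $|\theta|\le1$. Cauchy's estimate gives (6). Up to errors $O(\lambda)$, which we absorb by taking $\lambda$ small,
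$$
a_{10}=2\kappa_{10}\cos\tfrac{\pi\alpha}2,\qquad a_{20}=\kappa_{11}+2\kappa_{20}\cos\pi\alpha,\qquad a_{21}=-2(2-\alpha)\kappa_{20}\sin\pi\alpha .
$$
Each of the exponents $\alpha$ and $2\alpha$ is at distance at least $\nu$ from the exponents of all other terms in (6).

Under Assumption 2(b),
$$
\kappa_{10}=\tfrac1{2n}\operatorname{tr}\big((A^{-2})^\top(A+A^\top)A^{-2}\big)\le-\nu\kappa_{11}/2,
$$
so we take $(m_0,r_0)=(1,0)$.

Under Assumption 2(a), we take $(2,0)$ if $|\kappa_{11}+2\kappa_{20}\cos\pi\alpha|\ge\kappa_{11}/2$. Otherwise $|\kappa_{20}\cos\pi\alpha|\ge\kappa_{11}/4$. This implies both $|a_{21}|\ge c$ and $|2\alpha-1|\ge c$, and we take $(2,1)$.

It remains to check that $2\alpha+1$ is isolated in this last case. Its distance from the exponent of another pair $(m,r)$ with $m\ge1$ is $|(m-2)\alpha+r-1|$. This is at least $\nu$ if $r\ge1$ or $m\le3$. For $r=0$ and $m=4$, it equals $|2\alpha-1|$. For $r=0$ and $m\ge5$, it is at least $\nu$ by Assumption 2(a). ∎

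### A.3 Proof of Lemma 3

Assume $\beta\ne\alpha$, and let $\Lambda=\Lambda_\alpha\cup\Lambda_\beta$. At most $j$ pairs $(m,r)$ with $m\ge1$ have $m+r=j$. Therefore
$$
\mathfrak s:=\sum_{\gamma\in\Lambda}\frac1{1+\gamma}\le1+\frac{4d}\nu\le\frac{5d}\nu .
$$
Write $R=P_\alpha-P=\sum_{\gamma\in\Lambda}r_\gamma v^\gamma$.

**Step 1: The interval $[0,v_*]$ carries at most half of the squared norm.** This is a Remez-type inequality for Müntz sums (compare [17]), and we prove the form we need. The Mellin transform of $R$ is $\hat R(s)=\sum_\gamma r_\gamma/(s+\gamma)$. For $a>0$, Plancherel's theorem gives
$$
\int_0^1R^2v^{2a-1}\,dv=\frac1{2\pi}\int_{\mathbb R}|\hat R(a+\mathrm iy)|^2\,dy .
$$
The rational function
$$
\hat R(s)\prod_{\gamma\in\Lambda}\frac{s+\gamma}{1+\gamma-s}
$$
vanishes at infinity and has no pole in $\operatorname{Re}s\le1/2$. It therefore belongs to the Hardy space of that half-plane. In particular, its $L^2$ norm on $\operatorname{Re}s=1/4$ is at most its $L^2$ norm on $\operatorname{Re}s=1/2$.

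Each factor of the product has modulus one on the second line. On the first line its modulus is at least $\frac{\gamma+1/4}{\gamma+3/4}\ge e^{-2/(1+\gamma)}$. Hence
$$
\int_0^{v_*}R^2\,dv\le v_*^{1/2}\int_0^1R^2v^{-1/2}\,dv\le v_*^{1/2}e^{4\mathfrak s}\int_0^1R^2\,dv\le\frac12\int_0^1R^2\,dv .
$$

**Step 2: The isolated exponent.** Let $\gamma_0'=m_0\beta+r_0$. Replacing $\alpha$ by $\beta$ moves the exponents with $m\le4/\nu$ by at most $8\varepsilon_0/\nu$. The remaining exponents exceed $4\ge\gamma_0+1$. For small $\varepsilon_0$, Lemma 2 therefore shows that $\gamma_0\notin\Lambda_\beta$, so $r_{\gamma_0}=p_0$. It also shows that
$$
|\gamma-\gamma_0|\ge c(1+\gamma)\qquad\text{for }\gamma\in\Lambda\setminus\{\gamma_0,\gamma_0'\}.
$$
The factor in (3) for such a $\gamma$ is at least
$$
\Big(1+\frac{2\gamma_0+1}{|\gamma-\gamma_0|}\Big)^{-1}\ge e^{-C/(1+\gamma)}.
$$
The factor for $\gamma_0'$ is at least $|\beta-\alpha|/7$. Thus $\|R\|_{L^2[0,1]}\ge ce^{-C\mathfrak s}|p_0||\beta-\alpha|$, and Step 1 completes the proof. ∎

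### A.4 Completing the Proof

**Part (i).** Let $z=e^{-b}$ and $z'=e^{-2b}$. With $J_\infty$ in place of $J$, Lemma 1 and the resolvent identity show that the mean of $Q(b)$ is
$$
\tfrac1n\|H(z)-H(z')\|_F^2=\big(w_\alpha(z)-w_\alpha(z')\big)^2\,\tfrac1n\|H(z)H(z')\|_F^2=(2^\alpha-1)^2\kappa_{11}b^{2\alpha}\big(1+O(b^\nu)\big).
$$
Also by Lemma 1, $Q(b)$ differs from this value by at most $C(n^{-1/2}+b^{-2}e^{-bt})$ in $L^2$. The same holds for $Q(2b)$.

Apply the Gaussian moment bound and Markov's inequality with $\ell\asymp\log(1/\delta)$. With probability at least $1-\delta$, both $Q(b)$ and $Q(2b)$ equal their leading terms up to relative error
$$
Cb^\nu+C\log(1/\delta)\,b^{-2}\big(n^{-1/2}+b^{-2}e^{-bt}\big).
$$
Under the hypotheses, this is at most $\varepsilon/4$. The ratio of the leading terms is $4^\alpha$, which proves (i).

**Part (ii).** Take $\varepsilon_0$ from Lemma 3, and take $b$ from part (i) with $\varepsilon=\varepsilon_0$. With probability at least $1-\delta/2$, the search interval contains $\alpha$ and lies within $2\varepsilon_0$ of it. Since $t\ge C$, the integer $d\ge\sqrt{\log t}$ is large, and $\lambda\le e^{-d}$.

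Truncate (6) to $m,r\le d$, substitute $\theta=e^{-d}uv$, and integrate over $u\in[1/2,1]$. Call the result $P_\alpha\in\mathcal M_\alpha$. By Lemma 2, its coefficient at $v^{\gamma_0}$ has modulus at least $ce^{-3d}$.

Fix $v\in[v_*,1]$ and put $\theta_0=e^{-d}v$. The difference $Y(v)-P_\alpha(v)$ has three parts.

*Truncation of the series.* For $\theta\le e^{-d}$, the omitted terms sum to at most $C(C\theta^\nu)^d\le e^{-\nu d^2/2}$.

*Truncation of the trajectory.* All frequencies used satisfy $\lambda\theta t\ge e^d/2$. By Lemma 1 and $t\le e^{d^2}$, replacing $J$ by $J_\infty$ costs at most $Ct^2\exp(-e^d/2)\le Ce^{-d^2}$ in $L^2$.

*Fluctuation.* For $z=z_{u\theta_0}$ and $z'=z_{u'\theta_0}$ with $u,u'\in[1/2,1]$,
$$
1-|z|^2\le2\lambda\theta_0,\qquad\min\big(|1-zz'|,|1-z\bar z'|\big)\ge c\theta_0(\lambda+|u-u'|).
$$
Lemma 1 bounds the variance of the integral of $J_\infty$ by
$$
\frac Cn\iint\frac{\lambda^2}{(\lambda+|u-u'|)^2}\,du\,du'\le\frac{C\lambda}n\le\frac{e^{Cd}}{nt}.
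$$

Let $\|\cdot\|_*$ denote the norm of $L^2[v_*,1]$. The Gaussian moment bound, Minkowski's integral inequality and Markov's inequality give, with probability at least $1-\delta/2$,
$$
\|Y-P_\alpha\|_*\le C\log(1/\delta)\Big(\frac{e^{Cd}}{\sqrt{nt}}+e^{-\nu d^2/2}\Big).\tag{7}
$$

Let $\beta$ be the grid point nearest to $\alpha$. We have
$$
|\theta^{m\alpha+r}-\theta^{m\beta+r}|\le m|\alpha-\beta|\,|\log\theta|\,\theta^{m\nu+r}.
$$
Keeping the coefficients $a_{mr}$ and changing only the exponents therefore gives an element of $\mathcal M_\beta$ within $C/\sqrt{nt}$ of $P_\alpha$. By optimality, the fitted $\hat P\in\mathcal M_{\hat\alpha}$ satisfies
$$
\|\hat P-P_\alpha\|_*\le2\|Y-P_\alpha\|_*+C/\sqrt{nt}.
$$
Lemma 3 and (7) now give
$$
|\hat\alpha-\alpha|\le e^{Cd}\log(1/\delta)\big((nt)^{-1/2}+e^{-\nu d^2/2}\big).
$$
Always $d\le C\sqrt{\log nt}$. If $d$ equals the first entry of the minimum defining it, then $e^{-\nu d^2/2}\le(nt)^{-1/2}$. Otherwise $d\asymp\log t$, and $e^{Cd-\nu d^2/2}\le e^{-c\log^2t}$. ∎

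## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 4

Call a real polynomial *moderate* if its degree is at most $Cq^2$ and the absolute values of its coefficients sum to at most $e^{Cq^2}$. By symmetry, it suffices to consider $z=e^{\mathrm i\theta}$ with $0<\theta\le\pi$. Put $\rho=\sin(\theta/2)$ and $\chi=\arccos\rho$. Then
$$
w:=w_\alpha(z)=-(2\rho)^\alpha e^{\mathrm i(2-\alpha)\chi},\qquad\log(1-z)=\log(2\rho)-\mathrm i\chi.\tag{8}
$$
Let $y=\alpha/(4(w+\alpha))$. By (4), $\alpha/8\le|y|\le1/4$.

**Step 1: Matrix perturbations generate polynomials in $y$ and $\bar y$.** Let $D\le Cq^2$ be an integer to be chosen in Step 6. Let $S$ be the upper shift matrix on the indices $0,\dots,D$, and put $B=-\alpha I+\frac\alpha4S$. Take $A_0$ block diagonal, with $n_1=\lfloor n/(2D+2)\rfloor$ copies of $B$ followed by scalar entries $-\alpha$.

For a real symmetric matrix $T$, let $\Xi$ equal $\frac n{2n_1}(TB-BT)$ on each copy of $B$, and zero elsewhere. The resolvent $h=(wI-B)^{-1}$ is upper triangular, with $h_{jk}=\frac4\alpha y^{k-j+1}$ for $k\ge j$. Summing geometric series gives
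$$
(hh^*-h^*h)_{jk}=\mu\big(y^k\bar y^j-y^{D-j}\bar y^{D-k}\big),\qquad\mu=\frac{16|y|^4}{\alpha^2(1-|y|^2)}\in[c,C].
$$
Since $h(TB-BT)h=Th-hT$, the contribution of $\Xi$ to $\partial_\tau f_\tau|_{\tau=0}$ is $\operatorname{tr}(T(hh^*-h^*h))$. Adding the contribution of the order, with $H=(wI-A_0)^{-1}$, we get
$$
\partial_\tau f_\tau|_{\tau=0}=\mu\Big(\sum_{j,k}T_{jk}\big(y^k\bar y^j-y^{D-j}\bar y^{D-k}\big)-\varphi\Big),\qquad\varphi=\frac2{\mu n}\operatorname{Re}\big[w\log(1-z)\operatorname{tr}(H^2H^*)\big].\tag{9}
$$
We will approximate $\varphi$ by a moderate polynomial in $y$ and $\bar y$, with constants independent of $D$ and $n$.

**Step 2: Regularity of $\varphi$.** For a second variable $w'$, put $y'=\alpha/(4(w'+\alpha))$ and
$$
\Phi(w,w')=\frac{\alpha^2(1-yy')}{16(yy')^2}\,\frac wn\operatorname{tr}\big[(wI-A_0)^{-2}(w'I-A_0^\top)^{-1}\big].
$$
This function is holomorphic and bounded by $C$ when $|w+\alpha|$ and $|w'+\alpha|$ lie in $(\alpha/2,3)$. Moreover,
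$$
\varphi=\Phi(w,\bar w)(\log2\rho-\mathrm i\chi)+\Phi(\bar w,w)(\log2\rho+\mathrm i\chi).
$$
The function $\varphi$ is bounded, by (9). We need two further properties.

First, expand $\Phi$ at $(0,0)$ and use (8). For a small constant $\rho_0$, put $v=\rho/\rho_0$ and $u=2v$. Then
$$
\varphi=\sum_{m,r\ge0}(b_{mr}+b'_{mr}\log u)u^{m\alpha+r}\quad(0<u\le1),\qquad|b_{mr}|+|b'_{mr}|\le C4^{-m-r}.\tag{10}
$$

Second, $\varphi$ is an even analytic function of $\chi\in(-\pi/2,\pi/2)$. It therefore extends to a bounded holomorphic function of $\rho=\cos\chi$ on a fixed complex neighborhood of $[\rho_0/4,1]$.

**Step 3: Producing a fine lattice of powers.** Let
$$
k_0(\rho)=\cos\big((4-2\alpha)\arccos\rho\big)-\cos\pi\alpha .
$$
Then $k_0(0)=0$ and $k_0'(0)=-(4-2\alpha)\sin\pi\alpha$, which is bounded away from zero. Define
$$
k(v)=\frac{k_0(\rho_0v)}{\rho_0k_0'(0)},\qquad U=v^{2\alpha},\qquad V=v^{2\alpha}k(v).
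$$
By (8), $U$ and $V$ are linear combinations of $|w|^2$ and $\operatorname{Re}w^2$ with bounded coefficients.

As $\rho_0\to0$, $k(v)\to v$ locally uniformly. We may therefore fix $\rho_0$ so that two more properties hold. The Taylor coefficients of $k$ have absolute sum at most $2$. The inverse of $k$ is holomorphic and bounded by $16$ on the disc of radius $8$.

Let $s\in q^{-1}\mathbb Z$ with $s\ge20q$. Since $p$ and $q$ are coprime, we can write $s=2\alpha m+r$ with integers $0\le r<p<2q$ and $m\ge9q$. Cauchy's estimate gives $v^r=\sum_j\beta_jk(v)^j$ on $[0,1]$, with $|\beta_j|\le16^r8^{-j}$. Hence
$$
v^s=\sum_{j\le m}\beta_jU^{m-j}V^j+v^{2\alpha m}\sum_{j>m}\beta_jk(v)^j.\tag{11}
$$
The last term is a series in powers $v^{s'}$ with $s'\in q^{-1}\mathbb Z$ and $s'\ge s+1$. Its coefficients have absolute sum at most $16^r4^{-m}\le1/2$.

Given $L\ge s$, apply (11) repeatedly to every remaining power with exponent at most $L$. Each round raises the exponents by at least one and multiplies the coefficient mass by at most $1/2$. The process thus ends, and the total mass over all rounds is at most $2$.

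We obtain a polynomial in $(U,V)$ of degree at most $L/(2\alpha)$, with coefficient sum at most $4\cdot16^{2q}$. It differs from $v^s$ by at most $2^{1-L}$ on $[0,1/2]$.

**Step 4: Approximation near zero frequency.** Let $\Lambda=q^{-1}\mathbb Z\cap[20q,21q)$, a set of $q^2$ exponents, and let $\mathcal N=\operatorname{span}\{u^s:s\in\Lambda\}\subset L^2[0,1]$. For $0\le\gamma\le q$, formula (3) gives
$$
\operatorname{dist}(u^\gamma,\mathcal N)\le\Big(1-\frac1{23q}\Big)^{q^2}\le e^{-q/23}.
$$
For $\gamma\le q-1$, approximate $u^\gamma\log u$ by $(u^{\gamma+\epsilon}-u^\gamma)/\epsilon$ with $\epsilon=e^{-q/46}$. The $L^2$ error is $O(\epsilon)$, so $\operatorname{dist}(u^\gamma\log u,\mathcal N)\le Ce^{-q/46}$. The terms of (10) with $m+r\ge q$ contribute at most $C2^{-q}$. Thus the orthogonal projection $\sum_{s\in\Lambda}p_su^s$ of $\varphi$ has error at most $Ce^{-cq}$.

Index the elements of $\Lambda$ by $j=0,\dots,q^2-1$. By (3), the distance from the $j$th power to the span of the others is at least
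$$
\frac{j!\,(q^2-1-j)!}{\sqrt{43q}\,(43q^2)^{q^2-1}}\ge e^{-Cq^2}.
$$
The projection has bounded norm, so $|p_s|\le e^{Cq^2}$. Now apply Step 3 to each $u^s=2^sv^s$, with $L$ a large multiple of $q^2$. This gives a moderate polynomial $P_1(U,V)$ within $Ce^{-cq}$ of $\varphi$ in $L^2(d\theta)$ on $\{v\le1/2\}$.

**Step 5: Extension to the whole circle.** On $\{v\ge1/4\}$, Step 2 shows that $\varphi$ is a bounded holomorphic function of $U$ in a fixed neighborhood. Its Chebyshev expansion, truncated at degree $q$, is a moderate polynomial $P_2(U)$ with uniform error at most $Ce^{-cq}$ there.

On the full range of $U$, let $\Pi(U)$ be the Bernstein polynomial of degree $\ell$ for the indicator of $\{v\le3/8\}$. Then $0\le\Pi\le1$. By Hoeffding's inequality, $\Pi\le e^{-c\ell}$ on $\{v\ge1/2\}$ and $1-\Pi\le e^{-c\ell}$ on $\{v\le1/4\}$.

Both $P_1$ and $P_2$ are bounded by $e^{Cq^2}$ on the whole circle. Take $\ell$ to be a large multiple of $q^2$. Then $P=\Pi P_1+(1-\Pi)P_2$ is moderate, and $\|\varphi-P\|_{L^2[0,\pi]}\le Ce^{-cq}$.

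**Step 6: Choosing $T$ and $D$.** As a polynomial in $(w,\bar w)$, $P$ is moderate and symmetric in its two arguments. Let $\ell'$ be its degree. Substituting $w=\alpha/(4y)-\alpha$ writes $P$ as $|y|^{-2\ell'}$ times a moderate symmetric polynomial in $(y,\bar y)$.

Since $|y|^2\in[c,1/16]$, the tail beyond index $j_0$ of the series
$$
|y|^{-2\ell'}=\sum_{j\ge0}\binom{\ell'+j-1}{j}(1-|y|^2)^j
$$
is at most $e^{C\ell'-cj_0}$. Truncate it at a large multiple of $q^2$. This gives $D_0\le Cq^2$ and a real symmetric array $(T_{jk})_{0\le j,k\le D_0}$ with
$$
\sum_{j,k}|T_{jk}|\le e^{Cq^2},\qquad\Big\|\varphi-\sum_{j,k}T_{jk}y^k\bar y^j\Big\|_{L^2[0,\pi]}\le Ce^{-cq}.
$$
None of these constants depends on $D$. We may therefore take $D$ to be a sufficiently large multiple of $q^2$ and pad $T$ with zeros. The remaining terms in (9) are then at most $e^{Cq^2}4^{-2(D-D_0)}\le e^{-q}$. Finally, $n/n_1\le4(D+1)$ gives $\|\Xi\|\le e^{Cq^2}$. ∎

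### B.2 Completing the Proof

Choose a prime $q\in[c_1\sqrt{\log M},\,2c_1\sqrt{\log M}]$, where $c_1$ is a small constant. For large $M$, the middle third of $\mathcal I$ contains a point $\alpha=p/(2q)$ with $p\ne q$. Take $A_0$ and $\Xi$ from Lemma 4, and write its error bound as $Ce^{-2c_2q}$. Set
$$
R=1+\|\Xi\|,\qquad\tau_1=e^{c_2q}/\sqrt{nt}.
$$
For small $c_1$ and large $M$, we have $e^{2c_2q}R^2\le M^{1/4}$.

For $0\le\tau\le\tau_1$, the system $(\alpha+\tau,A_0+\tau\Xi)$ then satisfies (5) and has order in $\mathcal I$. Its transfer function satisfies
$$
\sup_{\mathbb D}\|\partial_\tau^j\mathcal G_\tau\|\le CR^j\qquad(j=0,1,2).\tag{12}
$$
Drive all these systems by the same noise. Let $X_\tau=[x_1,\dots,x_t]$, $\Gamma_\tau=X_\tau^\top X_\tau$ and $\Sigma_\tau=\mathbb E\Gamma_\tau/n$.

**Step 1: The means are close.** The matrix $\Sigma_\tau$ is the Toeplitz matrix of $f_\tau$ minus the matrix $E_\tau$ with entries
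$$
(E_\tau)_{ss'}=\frac1n\sum_{j\ge0}\langle G_{s+j},G_{s'+j}\rangle_F .
$$
Let a dot denote $\partial_\tau$ at $\tau=0$. By Parseval's identity and Lemma 4, the derivative of the Toeplitz part has Frobenius norm at most $C\sqrt t\,e^{-2c_2q}$. By Cauchy–Schwarz,
$$
\|\dot E\|_F\le\frac2n\Big(\sum_jj\|G_j\|_F^2\Big)^{1/2}\Big(\sum_jj\|\dot G_j\|_F^2\Big)^{1/2}.
$$
The two sums equal $\pi^{-1}\int_{\mathbb D}\|\partial_z\mathcal G\|_F^2$ and $\pi^{-1}\int_{\mathbb D}\|\partial_z\dot{\mathcal G}\|_F^2$. Differentiating the inverse gives
$$
\|\partial_z\mathcal G\|\le C|1-z|^{\alpha-1},\qquad\|\partial_z\dot{\mathcal G}\|\le CR|1-z|^{\alpha-1}\big(1+|\log(1-z)|\big).
$$
Both bounds are square integrable on $\mathbb D$, so $\|\dot E\|_F\le CR$.

By (12), the second $\tau$-derivative of the covariance of the whole trajectory has operator norm at most $CR^2$. The same bound holds for $\partial_\tau^2\Sigma_\tau$, which is an average of $n$ of its principal submatrices. Taylor's theorem gives
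$$
\|\Sigma_{\tau_1}-\Sigma_0\|_F\le C\big(\tau_1\sqrt t\,e^{-2c_2q}+\tau_1R+\tau_1^2R^2\sqrt t\big).\tag{13}
$$

**Step 2: The fluctuations are close.** Consider the Gram matrix of any subset of the coordinates. The change in one of its entries between $\tau=0$ and $\tau=\tau_1$ is a quadratic form in the noise. The matrix of this form has rank $O(n)$ and, by (12), operator norm at most $C\tau_1R$. Its variance is therefore at most $Cn\tau_1^2R^2$. Summing over entries, the centered change in the Gram matrix has expected Frobenius norm at most $C\tau_1Rt\sqrt n$.

**Step 3: The laws are close.** Split the last $\lceil n/2\rceil$ coordinates into two nearly equal groups. Write
$$
\Gamma_\tau=W_\tau^1+W_\tau^2+V_\tau,
$$
where $W_\tau^1$ and $W_\tau^2$ are the Gram matrices of the two groups. The three summands are driven by independent noises.

The coordinates in the two groups are uncoupled and identically distributed. Their inverse transfer function $(1-z)^{\alpha+\tau}+\alpha z$ has modulus at most $3$. Thus each $W_\tau^i$ is Wishart with scale matrix at least $I/9$ and with at least $\lfloor n/4\rfloor\ge2t+6$ degrees of freedom.

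Introduce the intermediate matrix
$$
\Gamma'=W_0^1+W_{\tau_1}^2+V_{\tau_1}+\mathbb E(W_{\tau_1}^1-W_0^1).
$$
To compare $\Gamma_0$ with $\Gamma'$, condition on the noise outside the first group and apply Lemma 5 to $W_0^1$. The shift is $n(\Sigma_{\tau_1}-\Sigma_0)$ plus the centered change in $W^2+V$.

To compare $\Gamma'$ with $\Gamma_{\tau_1}$, condition on the noise outside the second group and apply Lemma 5 to $W_{\tau_1}^2$. The shift is the centered change in $W^1$. By Step 2 and (13),
$$
\begin{aligned}
\operatorname{TV}(\Gamma_0,\Gamma_{\tau_1})&\le C\sqrt n\,\|\Sigma_{\tau_1}-\Sigma_0\|_F+C\tau_1Rt\\
&\le C\Big(e^{-c_2q}+\frac{e^{c_2q}R}{\sqrt t}+\frac{e^{2c_2q}R^2}{\sqrt{nt}}+e^{c_2q}R\sqrt{t/n}\Big)\\
&\le C\big(e^{-c_2q}+M^{-1/4}\big).
\end{aligned}
$$
This is at most $1/5$ for large $M$.

**Step 4: Random rotation.** Conjugate each system matrix by an independent Haar orthogonal matrix $O$. This preserves the order and (5), and the trajectory then has the law of $OX_\tau$. The conditional law of $OX_\tau$ given $X_\tau$ depends only on $\Gamma_\tau$. The two mixtures of trajectory laws are therefore within $1/5$ in total variation.

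By Le Cam's two-point argument, any estimator errs by at least $\tau_1/2$ with probability at least $2/5$ under one of the mixtures. The same then holds for some fixed system in that mixture. Finally, $\tau_1/2\ge e^{c\sqrt{\log M}}/\sqrt{nt}$. ∎

## Appendix C. Proof of Theorem 3

All constants in this appendix are absolute. Write $w=w_{1/3}(z)$ and $u=(1-z)^{1/3}$, so that $w=u/(1-u^3)$. Define
$$
\Psi=\Big(w_{2/3}+\frac23\Big)-\Big(w+\frac13\Big)=\frac13-\frac u{1+u+u^2}.
$$

**Step 1: Realizing $\Psi$ with nodes of order $1/3$.** For $|z|\le1$, the variable $u$ ranges over a compact subset of the sector $|\arg u|\le\pi/6$. We have
$$
w(u)-w(u')=\frac{(u-u')\big(1+uu'(u+u')\big)}{(1-u^3)(1-u'^3)},
$$
and $\operatorname{Re}[uu'(u+u')]\ge0$ on the sector. Thus $w$ is an injective meromorphic function of $u$ on a neighborhood of this compact set.

It follows that $\Psi$ is a holomorphic function of $w$ on a neighborhood of $\Omega=w_{1/3}(\overline{\mathbb D})$ in the Riemann sphere. It vanishes at $w=\infty$, where $u=1$. Cauchy's formula gives
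$$
\Psi(w)=\frac1{2\pi\mathrm i}\oint\frac{\Psi(\zeta)}{w-\zeta}\,d\zeta\qquad(w\in\Omega),
$$
on a fixed bounded contour at positive distance from $\Omega$. For large $N$, a Riemann sum $\sum_{j=1}^N\mu_j/(w-\zeta_j)$ with $|\mu_j|\le C/N$ approximates this integral to within $C/N$, uniformly on $\Omega$. Since $\Psi(\bar w)=\overline{\Psi(w)}$, the sum with conjugated $\mu_j$ and $\zeta_j$ does too.

Identify $\mathbb R^{2N}$ with $\mathbb C^N$. Let $L$ be the real normal matrix that multiplies the $j$th complex coordinate by $\zeta_j$. Let $a,b\in\mathbb R^{2N}$ have complex coordinates $N^{-1/2}$ and $N^{1/2}\mu_j$, respectively. Then $\|a\|,\|b\|,\|L\|\le C$, and $a^\top(wI-L)^{-1}b$ is the average of the two Riemann sums. Hence
$$
E(z)=\Psi-a^\top(wI-L)^{-1}b
$$
is a real causal filter with $|E|\le C/N$ on the disc.

**Step 2: The two systems.** Let $\xi$ be the first coordinate and $y$ the next $2N$ coordinates. With independent standard noises $\eta$ and $\eta'$, consider
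$$
\begin{aligned}
\mathsf H_0:&\quad\Delta^{1/3}\xi_{s+1}=-\tfrac13\xi_s+a^\top y_s+\eta_s,&&\Delta^{1/3}y_{s+1}=Ly_s+\eta_s',\\
\mathsf H_1:&\quad\Delta^{2/3}\xi_{s+1}=-\tfrac23\xi_s+a^\top y_s+\eta_s,&&\Delta^{1/3}y_{s+1}=Ly_s+b\xi_s+\eta_s'.
\end{aligned}
$$
Under both hypotheses, the other $n-1-2N$ coordinates are uncoupled, with order $1/3$ and diagonal entry $-1/3$.

The inverse of $(1-z)^{1/3}I-zL$ is uniformly bounded on the closed disc. For small $|z|$ this follows from the Neumann series. Elsewhere it follows from the normality of $L$ and the distance between its spectrum and $\Omega$.

The Schur complement of this block is $z(w+\frac13)$ under $\mathsf H_0$ and $z(w+\frac13+E)$ under $\mathsf H_1$. By (4), both have modulus at least $1/4$ for large $N$. Both systems therefore satisfy Assumption 1 with an absolute constant $K$.

**Step 3: Coupling.** Let $(\xi^0,y^0)$ follow $\mathsf H_0$, and define $y'=y^0+(wI-L)^{-1}b\,\xi^0$ by causal filtering. The pair $(\xi^0,y')$ satisfies the second equation of $\mathsf H_1$. In terms of generating functions, it also satisfies
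$$
\big(w_{2/3}+\tfrac23\big)\xi^0=a^\top y^0+\Psi\xi^0+\eta=a^\top y'+E\xi^0+\eta .
$$
Thus it follows $\mathsf H_1$ with an additional predictable drift $E\xi^0$. Up to time $t$, the Kullback–Leibler divergence of its law from that of $\mathsf H_1$ is
$$
\frac12\sum_{s<t}\mathbb E(E\xi^0)_s^2\le\frac{Ct}{N^2}.
$$
Take $N$ to be a large constant multiple of $t$. By Pinsker's inequality, the corresponding total variation distance is at most $1/10$.

**Step 4: Hiding the feedback.** Let $Y^0$ and $Y'$ be the $2N\times t$ trajectory matrices of $y^0$ and $y'$. The filter bound gives $\mathbb E\|Y'-Y^0\|_F^2\le Ct$. For unit vectors $g$ and $g'$, the variable $g^\top Y^0g'$ is centered Gaussian with variance at most $K^2$. A standard net argument then gives $\mathbb E\|Y^0\|^2\le C(N+t)\le Ct$. Therefore
$$
\mathbb E\|Y'^\top Y'-Y^{0\top}Y^0\|_F\le\mathbb E\big[2\|Y^0\|\,\|Y'-Y^0\|_F+\|Y'-Y^0\|_F^2\big]\le Ct .
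$$

For $t\le c\sqrt n$, the Gram matrix $W$ of the uncoupled coordinates satisfies the hypotheses of Lemma 5 with $m\ge n/2$. Conditioning on $(\xi^0,y^0)$ gives
$$
\operatorname{TV}\big((\xi^0,W+Y^{0\top}Y^0),\ (\xi^0,W+Y'^\top Y')\big)\le\frac{Ct}{\sqrt n}\le\frac1{10}.
$$

Finally, rotate the last $n-1$ coordinates by a Haar orthogonal matrix. These coordinates share one order, so the rotation preserves the form (1) and Assumption 1. After rotation, the data can be generated from the first coordinate and the Gram matrix of the others, by the same rule under both hypotheses. The two mixtures are therefore within $1/5$ in total variation. Their values of $\alpha_1$ differ by $1/3$, and Le Cam's argument proves the theorem. ∎

## Appendix D. Auxiliary Lemma

**Proof of Lemma 5.** Multiplying on both sides by $\Sigma^{-1/2}$ reduces the claim to $\Sigma=I$ and increases $\|E\|_F$ by a factor of at most $9$.

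On the positive definite cone, the density $p$ of $W$ is proportional to $(\det W)^\beta e^{-\operatorname{tr}W/2}$, with $\beta=(m-t-1)/2\ge3$. Its extension by zero is twice continuously differentiable, with integrable derivatives. The Fisher information for translation in the direction $E$ is therefore
$$
\mathcal J=\mathbb E[-\partial_E^2\log p]=\beta\,\mathbb E\operatorname{tr}(W^{-1}EW^{-1}E)\le\beta\operatorname{tr}\big(\mathbb E[W^{-2}]E^2\big).
$$
The inverse Wishart moment formula [18] states that
$$
\mathbb E[W^{-2}]=\frac{m-1}{(m-t)(m-t-1)(m-t-3)}\,I .
$$
Since $m\ge2t+6$, this gives $\mathcal J\le2\|E\|_F^2/m$. By the fundamental theorem of calculus and Cauchy–Schwarz,
$$
\operatorname{TV}(W,W+E)\le\frac12\int|\partial_Ep|\le\frac12\sqrt{\mathcal J}\le\frac{\|E\|_F}{\sqrt m}.\qquad∎
$$
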